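# ScreenχPO: Minimax Rates for Private and Robust Offline Alignment at the Labeler Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for private and robust alignment treat each preference label as coming from a different person. We study the setting in which each of $n$ labelers answers $m$ comparisons, local differential privacy covers all of a labeler's answers, and an $\alpha$ fraction of the labelers is corrupt. We determine the minimax error for general finite policy classes under both orders of corruption and privatization.

Let $s\asymp \sqrt{\log|\Pi|/(n\epsilon^2)}$. When corruption comes first, the error is $\Theta(s+\sqrt{\alpha s}+\alpha/\sqrt m)$. A sequential protocol attains this rate with one randomized-response bit per labeler, for any $\alpha$ bounded away from $1/2$. When corruption comes second, the corruption term is of order $(\alpha/\epsilon)/\sqrt{\min\{m,\log n\}}$ for large $n$, and interaction does not help. The order therefore decides whether polynomially or exponentially many labelers are needed. The lower bounds hold for all fully interactive protocols, provided that $\epsilon\le1$ and $\log|\Pi|$ dominates $m$ and $\log n$.

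## 1. Introduction

Preference labels can be both sensitive and unreliable. Zhou et al. (2025a) introduced SquareχPO to handle both problems under general function approximation. They distinguished corruption-then-LDP (CTL) from LDP-then-corruption (LTC), where LDP stands for local differential privacy, and asked whether the order matters. Weng et al. (2026) sharpened their bounds to the current state of the art. Up to a coverage factor, the error is $s+\alpha$ under CTL and $s+c(\epsilon)\alpha$ under LTC, where

$$s:=c(\epsilon)\sqrt{\frac{\log(|\Pi|/\zeta)}{n}},\qquad c(\epsilon):=\frac{e^\epsilon+1}{e^\epsilon-1},$$

and $\zeta$ is the failure probability. These bounds suggest that corruption leaves an error floor of order $\alpha$, that its cost adds to the cost of privacy under CTL, and that the order is worth a factor $c(\epsilon)$.

All three conclusions rest on having one label per person. In practice a labeler answers many comparisons, and it is the labeler who needs privacy or who is corrupt. The known algorithms can keep one label per labeler, or split the privacy budget among her labels. Neither option lowers the floor.

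> **Q1.** Can a learner go below the floor $\alpha$ if it receives only one private bit from each labeler?

**Contribution 1.** Under CTL it can. With $m$ labels per labeler, our protocol ScreenχPO has error $O(s+\sqrt{\alpha s}+\alpha/\sqrt m)$, with no extra logarithmic factors. The learner never finds out who is corrupt. It publishes tests, and a labeler who fails them abstains without revealing that she did.

> **Q2.** Are the costs of privacy and corruption additive under CTL?

**Contribution 2.** They are not. Each of the three terms is necessary for every fully interactive protocol. This includes the cross term $\sqrt{\alpha s}$, which decays as $n^{-1/4}$.

> **Q3.** How much does the order matter?

**Contribution 3.** It matters exponentially. We give matching upper and lower bounds under LTC, where the corruption term decays only as $1/\sqrt{\log n}$.

> **Q4.** Can the labels be privatized in one round, as in SquareχPO?

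**Contribution 4.** One round is optimal under LTC. Under CTL it slows the decay of the corruption term from $n^{-1/4}$ to $1/\log n$.

| Setting | Error | Theorem |
|---|---|---|
| CTL, interactive | $s+\sqrt{\alpha s}+\alpha/\sqrt m$ | 3.1, 3.2 |
| CTL, one round (tight for large $n$) | $s+\alpha/\log(e+\alpha^2/s^2)+\alpha/\sqrt m$ | 3.3 |
| LTC, one round or interactive | $s+c(\epsilon)\alpha\big/\sqrt{\min\{m,\ \log(e+c(\epsilon)^2\alpha^2/s^2)\}}$ | 4.1 |

Appendix A discusses further related work and the origins of our tools.

## 2. Preliminaries

### 2.1 Offline Alignment

A comparison $u=(x,a^0,a^1)$ consists of a prompt $x\sim\rho$ and two independent responses from $\pi_{\rm ref}(\cdot|x)$. Let $\nu$ be its law, which the learner need not know. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\nu)$.

A clean label $y\in\{\pm1\}$ has conditional mean $h^\star(u)$. We assume that $h^\star$ lies in a known finite class $\mathcal H$ of $[-1,1]$-valued functions. This covers general preference models.

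In the Bradley–Terry (BT) model,
$$h^\star(u)=\tanh\big((r^\star(x,a^1)-r^\star(x,a^0))/2\big)$$
for a reward $r^\star\in[0,R_{\max}]$. The suboptimality gap against a comparator $\pi^\star$ is $\mathsf{SG}(\hat\pi;\pi^\star)=\mathbb E_{\pi^\star}r^\star-\mathbb E_{\hat\pi}r^\star$. The single-policy concentrability is $\mathcal C^\pi=\mathbb E_\pi[\pi/\pi_{\rm ref}]$.

### 2.2 χPO and Regression

For $\beta>0$, χPO (Huang et al., 2025) assigns to a policy the implicit reward $r_\pi=\beta\big(\pi/\pi_{\rm ref}+\log(\pi/\pi_{\rm ref})\big)$. Let $\mathrm{clip}_R$ denote projection onto $[-R,R]$, and define
$$h_\pi(u)=\tanh\big(\tfrac12\mathrm{clip}_{2R_{\max}}[r_\pi(x,a^1)-r_\pi(x,a^0)]\big).$$
For BT alignment we take $\mathcal H=\{h_\pi:\pi\in\Pi\}$ and make the assumptions of Zhou et al. (2025a).

**Assumption 2.1.** For some $\pi\in\Pi$, the difference $r_\pi-r^\star$ depends only on $x$. Every $\pi\in\Pi$ satisfies $|r_\pi(x,a)-r_\pi(x,a')|\le V_{\max}$, where $V_{\max}\ge R_{\max}$.

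The next reduction is due to Huang et al. (2025) and Zhou et al. (2025a). Appendix C includes a proof.

**Lemma 2.2.** Let $\kappa(\pi^\star)=e^{2R_{\max}}(V_{\max}/R_{\max})\sqrt{\mathcal C^{\pi^\star}}$. Suppose Assumption 2.1 holds with $\beta=\gamma\kappa(\pi^\star)/\mathcal C^{\pi^\star}$. Then $h^\star\in\mathcal H$, and every $\hat\pi\in\Pi$ with $\|h_{\hat\pi}-h^\star\|\le\gamma$ has $\mathsf{SG}(\hat\pi;\pi^\star)\le9\kappa(\pi^\star)\gamma$.

We therefore state upper bounds for $\|\hat h-h^\star\|$. From now on, $c=c(\epsilon)$, $\zeta\in(0,1/3]$, and $s=c\sqrt{\log(|\mathcal H|/\zeta)/n}$.

### 2.3 Robustness and Privacy at the Labeler Level

Each of $n$ labelers has $m$ public comparisons, drawn i.i.d. from $\nu$. Clean labels are independent given the comparisons.

**Definition 2.3 (Protocols).** The learner sees all comparisons and has public coins. In each of a bounded number of steps, it uses the transcript to choose a labeler and a randomized map from her labels to a finite message set. The protocol is $\epsilon$-LDP if changing all the labels of one labeler changes the probability of any transcript by a factor of at most $e^\epsilon$.

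A protocol is *sequential* if each labeler speaks at most once. It is *one-round* if, in addition, its maps do not depend on earlier messages. A general protocol is called *fully interactive*.

For $w\in[-1,1]$, let $\mathtt{RR}(w)$ be a random sign with mean $w/c$. This is randomized response (Warner, 1965). In our protocols each labeler sends at most one such sign, so they are $\epsilon$-LDP.

**Definition 2.4 (CTL and LTC).** Each labeler is corrupt with probability $\alpha\le1/2$, independently of everything else.

- Under **CTL**, a corrupt labeler $i$ draws her whole label vector from an arbitrary kernel $B_i(\cdot\,|\,u_{i,1},\dots,u_{i,m})$ before the protocol starts. She then follows the protocol.
- Under **LTC**, the messages of a corrupt labeler are replaced arbitrarily, with knowledge of $h^\star$, the public data and the transcript.

CTL also describes a minority whose preferences differ from those of the majority.

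**Definition 2.5 (Lower bounds).** All lower bounds assume
$$\epsilon\le1,\qquad \zeta=1/3,\qquad |\mathcal H|=2N,\qquad N\ge N_0,\qquad \max\{n,2^m\}\le N^{1/10},\tag{1}$$
where $N_0$ is an absolute constant. We call an error $\gamma$ *unavoidable* if there is a family of $2N$ BT instances with the following properties.

- It has $R_{\max}=V_{\max}=1$ and $\mathcal C^{\pi^\star}=2$. For every $\beta$, a class of $2N$ policies satisfies Assumption 2.1.
- Every $\epsilon$-LDP protocol has $\|\hat h-h^\star\|\gtrsim\min\{1,\gamma\}$ with probability at least $1/3$, for some instance and some corruption.
- The same bound holds for $\mathsf{SG}$, even if the output policy lies outside $\Pi$.

Condition (1) says that the model's description length is large compared with $m$ and $\log n$. This is the relevant regime for language models.

## 3. Corruption-then-LDP

### 3.1 Interactive Protocols

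Assume $\alpha\le1/2-\eta$. ScreenχPO estimates the correlations $\mu_f=\langle f,h^\star\rangle$ for a finite set $\mathcal F$ of tests with $\|f\|\le1$. Its main routine takes estimates that are accurate to within $r$ and improves them.

**Algorithm 1 (Screen).** *Input:* estimates $\hat\mu\in[-1,1]^{\mathcal F}$, radius $r$, and parameters $T,L$.

Set $k=\lfloor m/2\rfloor\ge2$ and $\lambda=\sqrt{L/T}/(4c)$. For a block $S$ of $k$ labeled comparisons, let
$$X_f(S)=\frac1k\sum_{(u,y)\in S}f(u)y-\hat\mu_f.$$
For $t=1,\dots,T$:

1. Publish the distribution $p_t(f)\propto\exp\big(\sum_{t'<t}\mathrm{clip}_1(\lambda G_{2,t'}(f))\big)$. It defines
$$\sigma_t(S)=\sum_f p_t(f)\,(|X_f(S)|-r)_+^2,\qquad w_t(S)=\mathbf 1\Big\{\sum_{t'\le t}\sigma_{t'}(S)\le\frac{T}{\eta k}\Big\}.$$
2. Take the next labeler and publicly shuffle her comparisons. The first $k$ form the screening block $S$, and the next $k$ form the holdout block $S'$. Let $(u_1,y_1),(u_2,y_2)$ be the first two items of $S'$.
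3. Draw $I\subseteq\{1,2\}$ uniformly. The labeler sends $z=\mathtt{RR}\big(w_t(S)\prod_{j\in I}y_j\big)$.
4. For $\ell=0,1,2$, set $G_{\ell,t}(f)=4cz\,(-\hat\mu_f)^{\ell-|I|}\prod_{j\in I}f(u_j)$ if $I\subseteq[\ell]$, and $G_{\ell,t}(f)=0$ otherwise.

Let $A_\ell(f)=\frac1{\lambda T}\sum_t\mathrm{clip}_1(\lambda G_{\ell,t}(f))$. The value $A_0$ does not depend on $f$.

*Output:* $\hat\mu_f'=\mathrm{clip}_1\big(\hat\mu_f+A_1(f)/\max\{A_0,1/4\}\big)$.

**Algorithm 2 (ScreenχPO).** *Input:* target error $\gamma<1$.

1. Order the labelers uniformly at random. Let $\hat\nu$ be the empirical law of one public comparison from each of the first $\lfloor n/4\rfloor$. With $s_0=C\sqrt{\log(|\mathcal H|/\zeta)/n}$, set
$$\mathcal F=\big\{(h-h')/(\|h-h'\|_{\hat\nu}+3s_0):h,h'\in\mathcal H\big\}.$$
2. Let $r_j=\gamma(1-\eta/2)^{-j}$, and let $J$ be the least index with $r_J\ge1$. Starting from $\hat\mu=0$, run Screen on fresh labelers with radii $r_J,\dots,r_1$. Appendix C gives $T$ and $L$ for each call.
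3. Output $\hat h\in\arg\min_{h\in\mathcal H}\max_{f\in\mathcal F}|\langle f,h\rangle_{\hat\nu}-\hat\mu_f|$. In the BT model, output a policy $\hat\pi$ with $h_{\hat\pi}=\hat h$.

#### 3.1.1 Intuition behind ScreenχPO

**1. A product of two labels exposes corruption.** To shift a correlation by $\gamma$, corrupt labelers must deviate by about $\gamma/\alpha$. This creates a second moment of order $\gamma^2/\alpha$. Since comparisons are public, the single bit $y_1y_2$ estimates this moment for every test at once, with accuracy $s$. Equating the two quantities gives $\gamma=\sqrt{\alpha s}$.

**2. Screening does not bias honest labelers.** The decision to abstain depends on $S$, while the reported labels come from $S'$. We can therefore afford to lose a constant fraction of honest labelers. Corrupt labels are fixed before the shuffle, so a corrupt labeler's two blocks agree up to about $1/\sqrt m$. This gives the term $\alpha/\sqrt m$.

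**3. The class is searched once per radius.** Different corrupt labelers may fail different tests. A separate search for each of those tests would pay $\log|\mathcal H|$ many times. Exponential weights pays it once for the whole call.

#### 3.1.2 Theoretical Guarantees

**Theorem 3.1.** Let $\epsilon>0$, $m\ge1$ and $\alpha\le1/2-\eta$ with $\eta>0$. Under CTL, a sequential $\epsilon$-LDP protocol with at most one bit per labeler achieves, with probability at least $1-\zeta$,
$$\|\hat h-h^\star\|\le C_\eta\Big(s+\sqrt{\alpha s}+\frac{\alpha}{\sqrt m}\Big).$$
For $m\ge4$, this protocol is ScreenχPO. In the BT model, with $\beta$ chosen as in Lemma 2.2, the gap $\mathsf{SG}(\hat\pi;\pi^\star)$ is at most $9\kappa(\pi^\star)$ times this bound.

**Theorem 3.2.** Under CTL and (1), the error $s+\sqrt{\alpha s}+\alpha/\sqrt m$ is unavoidable for fully interactive protocols.

**Interplay between privacy and corruption.** In regime (1), the number of labelers needed for a small error $\gamma\gg\alpha/\sqrt m$ is
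$$\Theta\Big(c(\epsilon)^2\log|\mathcal H|\Big(\frac1{\gamma^2}+\frac{\alpha^2}{\gamma^4}\Big)\Big).$$
The costs of privacy and corruption multiply once $\gamma<\alpha$. This cannot be seen at $m=1$, because $\sqrt{\alpha s}\le\alpha+s$. The first term also does not improve with $m$. For a worst-case class, additional labels per person improve only the robustness.

**Comparison with prior private and robust alignment.** At $m=1$, Theorem 3.1 recovers the CTL rate of Weng et al. (2026). For growing $m$ and $n$, the error vanishes at a fixed corruption level and a fixed privacy budget per person. To our knowledge, no earlier private alignment guarantee has this property.

**Comparison with learning from untrusted batches.** Qiao and Valiant (2018) identified the floor $\alpha/\sqrt m$ for distribution estimation when the learner sees every batch. Theorem 3.1 reaches the same floor for general regression classes while seeing one private bit of each batch.

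### 3.2 One-Round Protocols

**Theorem 3.3.** Under CTL and (1), the error $\alpha/\log(e+n\epsilon^2\alpha^2)$ is unavoidable for one-round protocols.

Conversely, there is an absolute constant $\alpha_0>0$ such that, for all $\epsilon>0$, $m\ge1$ and $\alpha\le\alpha_0$, a one-round protocol with one bit per labeler achieves, with probability at least $1-\zeta$,
$$\|\hat h-h^\star\|\lesssim s+\frac{\alpha}{\log(e+\alpha^2/s^2)}+\frac{\alpha}{\sqrt m}.$$

Together with Theorem 3.2, these bounds match once $n\epsilon^2\alpha^2\ge\log^2|\mathcal H|$.

## 4. LDP-then-Corruption

Screening relies on each labeler computing her message from labels that were fixed in advance. Under LTC a corrupt labeler need not do so.

Our LTC protocol instead asks each labeler one random question about $k$ of her labels, chosen from a fixed list of at most $32^k$ questions. For any two hypotheses, some question on the list amplifies their difference by a factor of order $\sqrt k$. The learner compares the two hypotheses using only the labelers who were asked that question. Only logarithmic values of $k$ are affordable, and the next theorem shows that this loss is inherent.

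### 4.1 Theoretical Guarantees

**Theorem 4.1.** Let $c\alpha\le\alpha_0$, and define
$$\mathcal E_{\rm LTC}=s+\frac{c\alpha}{\sqrt{\min\{m,\ \log(e+c^2\alpha^2/s^2)\}}}.$$
Under LTC, for all $\epsilon>0$ and $m\ge1$, a one-round protocol with one bit per labeler achieves $\|\hat h-h^\star\|\lesssim\mathcal E_{\rm LTC}$ with probability at least $1-\zeta$. Under (1), the error $\mathcal E_{\rm LTC}$ is unavoidable for fully interactive protocols.

**Corollary 4.2 (Exponential separation).** Fix $\epsilon\le1$ and $0<\alpha\le\alpha_0/c$. Let $\gamma\to0$, with $m=\lceil C/\gamma^2\rceil$ for a large constant $C$ and $|\mathcal H|=2^{10m+1}$. In the worst case over classes of this size, the number of labelers needed for error $\gamma$ is

- $\Theta(\gamma^{-6})$ under CTL with interaction;
- $\exp(\Theta(1/\gamma))$ under CTL in one round;
- $\exp(\Theta(1/\gamma^2))$ under LTC, with or without interaction.

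**Comparison with prior separations.** The earlier alignment bounds differ between the two orders by a factor $\sqrt{c(\epsilon)}$ or $c(\epsilon)$ (Zhou et al., 2025a,b; Weng et al., 2026). At $\epsilon=1$ these factors are constants, whereas the gap in Corollary 4.2 remains exponential.

**Comparison with manipulation attacks.** Cheu et al. (2021) showed that corrupt users can steer the messages of a one-round protocol toward a null distribution. Their lower bound for frequency estimation also contains a factor $1/\sqrt{\log n}$. Our attack builds on their idea. To obtain the exact logarithm, we must also control the information that leaks when the steering only partly succeeds.

## 5. Key Techniques Highlight

The CTL upper bound rests on a contraction property that does not use realizability.

**Lemma 5.1 (Informal version of Lemma B.2).** If all estimates $\hat\mu_f$ are accurate to within $r$, one call to Screen makes them accurate to within
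$$(1-\eta)r+O_\eta\big(\alpha/\sqrt m+\sqrt{\alpha\delta}+\delta\big),\qquad \delta\asymp c\sqrt{\log(|\mathcal F|/\zeta)/T}.$$

The lower bounds face two obstacles. The learner sees all comparisons in advance, and a question designed for the true hypothesis can be very informative. A worst-case bound on the information in each message is therefore too weak. The next lemma requires only an average bound.

**Lemma 5.2 (Informal version of Lemma B.3).** Consider the change that a random hypothesis makes to the likelihood of one labeler's messages, beyond what corrupt labelers can conceal. If its mean square is at most $\Delta^2$, then every fully interactive protocol needs $n\gtrsim\log|\mathcal H|/\Delta^2$.

## 6. Discussion

Our protocols range over the whole class, so the results are information-theoretic. They also use an upper bound on $\alpha$. The rates are tight in $n,m,\epsilon,\alpha$ and $\log|\mathcal H|$ in the stated regimes, but we do not claim tightness in $\kappa(\pi^\star)$. The lower bounds do not cover $\epsilon\gg1$ or $m\gg\log|\mathcal H|$. We also do not treat an adversary who chooses whom to corrupt after seeing the data.

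For general preferences, $\|\hat h-h^\star\|$ is the estimation error that enters the duality-gap analysis in Appendix D of Zhou et al. (2025a). Our protocols can replace the estimation step there.

## 7. Conclusion

We determined the minimax error of locally private and robust offline alignment when privacy and corruption apply to labelers. If corruption precedes privatization, one bit per labeler brings the error down to $\alpha/\sqrt m$ at a polynomial rate. If it follows privatization, the corruption term can decay only logarithmically. A natural next step is to implement screening with an optimization oracle.

## A. Additional Related Work

**Privacy with corruption.** Li et al. (2023) study contamination before privatization, and Acharya et al. (2021) study manipulation after it. Chhor and Sentenac (2023) consider corrupted batches in which each sample has its own privacy budget. Chen and Rakhlin (2025) give general decision-estimation characterizations for private and for robust learning. User-level privacy without corruption is studied by Kent et al. (2024) in the local model and by Zhang et al. (2025) for preference learning. Our protocol model follows Joseph et al. (2019).

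**Filtering.** Removing outliers along directions of large variance is due to Diakonikolas et al. (2016), and Jain and Orlitsky (2020) apply it to batches. Its formulation through regret minimization appears in Dong et al. (2019) and Hopkins et al. (2020). Zhu et al. (2022) show that filtering can reach breakdown point $1/2$. Diakonikolas et al. (2022) store the filter as a function and apply it to fresh samples. Screen uses these ideas, and adds the one-bit feedback and the holdout within each batch.

**Other tools.** The clipped sums follow Catoni (2012). The one-round estimator is a min-max median-of-means procedure (Lecué and Lerasle, 2020). Comparing two hypotheses only on selected samples resembles the method of Amortila et al. (2024). The one-round lower bound uses moment matching, as in Cai and Low (2011).

## B. Regression under Labeler-Level Privacy and Corruption

### B.1 Analysis of Screen

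Let $\bar G_{\ell,t}(f)$ be the mean of $G_{\ell,t}(f)$ given the past, and let $M_\ell(f)=\frac1T\sum_t\bar G_{\ell,t}(f)$. The past consists of the identities, records and coins of the labelers used so far. Set $\delta=8c\sqrt{L/T}$.

**Lemma B.1.** Suppose $\|f\|\le1$ for all $f\in\mathcal F$, and $L\ge\log(7|\mathcal F|/\zeta')$. With probability at least $1-\zeta'$, for all $f$ and $\ell$,
$$|A_\ell(f)-M_\ell(f)|\le\delta,\qquad M_2(f)\le\frac1T\sum_t\sum_{f'}p_t(f')\bar G_{2,t}(f')+3\delta.$$

*Proof.* The comparisons $u_1,u_2$ are i.i.d. from $\nu$ whether or not the labeler is corrupt. Hence each $G=G_{\ell,t}(f)$ has conditional second moment at most $16c^2$. The inequality $e^{\mathrm{clip}_1(x)}\le1+x+x^2$ holds for all real $x$, so
$$\mathbb E_{t-1}e^{\pm\mathrm{clip}_1(\lambda G)}\le\exp(\pm\lambda\bar G+L/T).$$
Markov's inequality for the resulting supermartingales gives
$$\Big|\sum_t\mathrm{clip}_1(\lambda G)-\lambda\sum_t\bar G\Big|\le2L=\lambda T\delta,$$
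except with probability $2e^{-L}$. This proves the first claim.

The weights telescope, so for every $f$,
$$\sum_t\mathrm{clip}_1(\lambda G_{2,t}(f))\le\log|\mathcal F|+\sum_t\log\sum_{f'}p_t(f')e^{\mathrm{clip}_1(\lambda G_{2,t}(f'))}.$$
By the same supermartingale argument, the last sum is at most $\lambda\sum_{t,f'}p_t(f')\bar G_{2,t}(f')+2L$, except with probability $e^{-L}$. Combining this with the first claim costs $5L\le3\lambda T\delta$. The total failure probability is at most $7|\mathcal F|e^{-L}$. ∎

**Lemma B.2.** Suppose also that $\alpha\le1/2-\eta$, $\delta\le1/4$ and $\max_f|\hat\mu_f-\mu_f|\le r$. Suppose the labelers are taken in uniformly random order and at most $n/2$ are used in total. On the event of Lemma B.1,
$$\max_f|\hat\mu'_f-\mu_f|\le(1-\eta)r+\frac{12\alpha}{\sqrt{\eta k}}+4\sqrt{\alpha\delta}+20\delta.$$

*Proof.* Let $P$ be the law of a shuffled honest record. Let $\bar B$ be the average over all labelers of the law of a shuffled corrupt record. Let $\bar B_t$ be the same average over the labelers unused before step $t$. Given the past, the next record has law $(1-\alpha)P+\alpha\bar B_t$, and $\bar B_t\le2\bar B$. All these laws are exchangeable.

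Below, $\mathbb E_P$ and $\mathbb E_{\bar B_t}$ integrate over a fresh record, with $p_1,\dots,p_T$ held fixed. Write
$$e_f=\mu_f-\hat\mu_f,\qquad X_f=X_f(S),\qquad X'_f=X_f(S'),\qquad \xi_j=f(u_j)y_j-\hat\mu_f.$$
Averaging over $I$ and $z$ shows that $\bar G_{\ell,t}(f)$ is the mean of $w_t\prod_{j\le\ell}\xi_j$. Define
$$g=\frac{1-\alpha}T\sum_t\mathbb E_Pw_t,\qquad \mathsf B[\,\cdot\,]=\frac\alpha T\sum_t\mathbb E_{\bar B_t}[w_t\,\cdot\,],\qquad b=\mathsf B[1]\le\alpha.$$

*Step 1: honest labelers.* Since $|e_f|\le r$, we have $(|X_f|-r)_+\le|X_f-e_f|$. Therefore $\mathbb E_P\sigma_t\le1/k$ for each $t$. Markov's inequality gives $\mathbb E_Pw_t\ge1-\eta$, and hence
$$g\ge(\tfrac12+\eta)(1-\eta)\ge\tfrac12,\qquad \sqrt{b/g}\le\sqrt{1-2\eta}\le1-\eta.$$
Under $P$, the variables $w_t,\xi_1,\xi_2$ are independent. Thus $\mathbb E_P[w_t\prod_{j\le\ell}\xi_j]=e_f^\ell\,\mathbb E_Pw_t$.

*Step 2: corrupt labelers.* Under $\bar B_t$ we have $\mathbb E(\xi_1-\xi_2)^2\le4$. Exchangeability gives $\mathbb E[w_t\xi_1]=\mathbb E[w_tX'_f]$, as well as
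$$\mathbb E[w_tX_f'^2]-\mathbb E[w_t\xi_1\xi_2]=\frac{\mathbb E[w_t(\xi_1-\xi_2)^2]}{2k}\in\Big[0,\frac2k\Big],$$
$$\mathbb E(X_f-X'_f)^2=\frac{\mathbb E(\xi_1-\xi_2)^2}{k}\le\frac4k.$$
Together with Step 1, this yields
$$M_0=g+b,\qquad M_1(f)=ge_f+\mathsf B[X'_f],\qquad M_2(f)\ge ge_f^2+\mathsf B[X_f'^2]-\frac{2\alpha}k.\tag{2}$$

*Step 3: the published tests.* For every fixed block $S$, the definition of $w_t$ gives $\sum_tw_t(S)\sigma_t(S)\le T/(\eta k)$. Since $\bar B_t\le2\bar B$,
$$\frac1T\sum_t\mathbb E_{\bar B_t}[w_t\sigma_t]\le\frac2{\eta k}.$$
Apply Minkowski's inequality to $|X'_f|\le r+(|X_f|-r)_++|X'_f-X_f|$. This gives
$$\Big(\frac\alpha T\sum_{t,f}p_t(f)\,\mathbb E_{\bar B_t}[w_tX_f'^2]\Big)^{1/2}\le r\sqrt b+4\sqrt{\frac\alpha{\eta k}}.$$
Honest labelers contribute at most $gr^2$. Using $\mathbb E[w_t\xi_1\xi_2]\le\mathbb E[w_tX_f'^2]$ and the triangle inequality in $\mathbb R^2$, we obtain
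$$\frac1T\sum_{t,f}p_t(f)\bar G_{2,t}(f)\le\Big(r\sqrt{g+b}+4\sqrt{\frac\alpha{\eta k}}\Big)^2.$$

*Step 4: all tests.* By Lemma B.1 and (2), every $f$ satisfies
$$R_f:=\sqrt{ge_f^2+\mathsf B[X_f'^2]}\le r\sqrt{g+b}+6\sqrt{\frac\alpha{\eta k}}+\sqrt{3\delta}.$$
Cauchy–Schwarz gives $|\mathsf B[X'_f]-be_f|\le\sqrt{b+b^2/g}\,R_f$. Therefore
$$\Big|\frac{M_1(f)}{M_0}-e_f\Big|\le\sqrt{\frac b{g(g+b)}}\,R_f\le(1-\eta)r+\frac{12\alpha}{\sqrt{\eta k}}+4\sqrt{\alpha\delta}.$$
Finally, $M_0\ge1/2$, $|M_1(f)|\le2$ and $\delta\le1/4$. Hence $A_0\ge1/4$ and $|A_1/A_0-M_1/M_0|\le20\delta$. Clipping to $[-1,1]$ cannot increase the error, because $|\mu_f|\le1$. ∎

### B.2 A Lower Bound for Fully Interactive Protocols

**The hard family.** Prompts are uniform on $\{\pm1\}^N$, responses lie in $\{\pm1\}$, and $\pi_{\rm ref}$ is uniform. Fix $\gamma\le0.4$. For $\theta\in[N]$ and a sign $\varsigma$, let
$$r^\star(x,a)=\tfrac12+\varsigma\,\mathrm{artanh}(\gamma)\,a\,x_\theta.$$
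Then $h^\star(u)=\varsigma\gamma\,b\,x_\theta$, where now $b=(a^1-a^0)/2$. The greedy comparator has $\mathcal C^{\pi^\star}=2$. For each $\beta$, the regularized optimal policies of these instances satisfy Assumption 2.1 with $R_{\max}=V_{\max}=1$.

If $\mathsf{SG}(\hat\pi;\pi^\star)<\gamma/4$, then $\varsigma\,\mathbb E_{\hat\pi}[a\,x_\theta]>3/4$. By Bessel's inequality, this holds for at most one pair $(\theta,\varsigma)$. Distinct preference functions in the family are also at distance at least $\gamma$. Thus an error below $\gamma/4$, in either sense, identifies the instance.

For labeler $i$, let $v_i(\theta)\in\{\pm1\}^m$ list the $\theta$-th coordinates of her prompts. These vectors are i.i.d. uniform over all pairs $(i,\theta)$, and are independent of the responses.

Let $\psi$ be a probability measure on $[-1,1]$ with moments $\psi_j$. Define a label distribution $Q^\psi_v$ by drawing $t\sim\psi$ and then independent labels with means $t\,b_jv_j$. When $\varsigma=1$, honest labels correspond to the point mass $\psi=\delta_\gamma$.

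Call $W:\{\pm1\}^m\to[e^{-\epsilon},e^\epsilon]$ *admissible* if its mean under uniform labels is $1$. For $\epsilon\le1$, Fourier expansion gives
$$Y_W(v):=\mathbb E_{Q^\psi_v}W-1=\sum_{\emptyset\ne I\subseteq[m]}\psi_{|I|}\widehat W(I)\prod_{j\in I}b_jv_j,\qquad\sum_{I\ne\emptyset}\widehat W(I)^2\le4\epsilon^2.\tag{3}$$

**Lemma B.3.** There is an absolute constant $c_0>0$ with the following property. Assume (1), and let $\alpha'\in[0,1/2]$. Suppose that, for all admissible $W$ and all $b_1,\dots,b_m$,
$$\mathbb E_{v\sim{\rm unif}}\big(|Y_W(v)|-\alpha'/2\big)_+^2\le\frac{c_0\log N}{n}.\tag{4}$$
Let $\theta$ be uniform, and let labeler $i$ hold labels drawn from $Q^\psi_{v_i(\theta)}$. For every $\epsilon$-LDP protocol, there is an LTC attack of level $\alpha'$ under which the protocol identifies $\theta$ with probability at most $1/2$.

*Proof.* Fix the comparisons and the learner's coins for now. Let $\mathbb P_0$ be the law of the transcript when all labels are uniform. It does not depend on $\theta$.

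*Step 1: likelihoods.* The probability of the first $t$ messages factors into one function of each labeler's labels. Normalize the factor of labeler $i$ to have uniform mean $1$, and call it $W_{i,t}$. Privacy makes it admissible. Let $Y_{i,t}=Y_{W_{i,t}}(v_i(\theta))$. This is a $\mathbb P_0$-martingale that starts at $0$ and moves only when $i$ speaks. Without an attack, the transcript has density $\prod_i(1+Y_{i,t})$ with respect to $\mathbb P_0$.

Any nonnegative martingale $C_{i,t}$ that starts at $1$ and moves only when $i$ speaks defines a strategy for a corrupt labeler. She reweights the $\mathbb P_0$-law of her next message by $C_{i,t+1}/C_{i,t}$. Her factor in the density then becomes $C_{i,t}$.

*Step 2: the attack.* Drop the index $i$, and let $a=\alpha'/(1-\alpha')\le1$. If $\alpha'=0$, set $S_t=0$ and make no attack. Otherwise set $S_0=1$ and, while $S_t>0$,
$$S_{t+1}=S_t\,\mathbf 1\{Y_{t+1}<a\}\,\frac{a-Y_t}{\mathbb E_{0,t}(a-Y_{t+1})_+}.$$
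Here $\mathbb E_{0,t}$ is the $\mathbb P_0$-expectation given the first $t$ messages. Once $S_t$ reaches $0$, it stays there. By Jensen's inequality the fraction lies in $(0,1]$, so $S_t\in[0,1]$.

The process $C_t=S_t(a-Y_t)/a$ is a martingale of the required kind, and corrupt labelers follow it. Averaging over who is corrupt, the transcript has density
$$\Lambda_t=\prod_i(1+D_{i,t}),\qquad D_{i,t}=(1-\alpha')(1-S_{i,t})(Y_{i,t}-a).$$
Moreover, $1+D\ge(1-\alpha')(1+Y)\ge1/(2e)$.

*Step 3: a moment bound.* Let $F=(|Y|-\alpha'/2)_+^2\le3$. If $|Y|\le a$, then $D\in[-2a,0]$, so $D(D+2a)\le0$. Otherwise $D(D+2a)\le8Y^2\le32F$.

Put $\lambda'=1.1-0.2a$, so that $1+\lambda'D\ge0.1$. Then
$$(1+D)^{1.1}\le(1+D)(1+0.1D)=1+\lambda'D+0.1D(D+2a)\le(1+\lambda'D)e^{32F}.$$
The product $\prod_i(1+\lambda'D_{i,t})$ is a positive $\mathbb P_0$-martingale, because only one factor moves at each step.

Let $V_t=\sum_iF_{i,t}$ and $V^*=(\log N)/2000$. Let $t^*$ be the first time that $V_t>V^*$, or the end of the protocol if there is no such time. Since $V_{t^*}\le V^*+3$, optional stopping gives
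$$\mathbb E_0\Lambda_{t^*}^{1.1}\le e^{96}N^{0.016}.\tag{5}$$

*Step 4: few hypotheses reach the threshold.* The process $(V_t-V^*/2)_+$ is a $\mathbb P_0$-submartingale bounded by $3n$. Doob's inequality gives
$$\mathbb P_0(\max_tV_t>V^*)\le\frac{6n}{V^*}\,\mathbb P_0(V_{\rm end}>V^*/2).$$
For a fixed transcript, $V_{\rm end}=\sum_iF_i(v_i(\theta))$. The functions $F_i:\{\pm1\}^m\to[0,3]$ do not depend on $\theta$, and their uniform means are bounded by (4).

For independent uniform $v_i$, a Chernoff bound with parameter $4000$ gives
$$\Pr\Big(\sum_iF_i(v_i)>V^*/2\Big)\le\exp(-\log N+Cc_0\log N)\le N^{-1/2},$$
once $c_0$ is small enough.

The functions $F_i$ may depend on the prompts, so we need this bound uniformly. The sets $\{\sum_iF_i(v_i)>V^*/2\}$ are halfspaces in the one-hot encoding of $(v_1,\dots,v_n)$. Their VC dimension is at most $n2^m+1$. For a class of VC dimension $d$ and $N$ i.i.d. samples, the expected uniform deviation of empirical frequencies is $O(\sqrt{d/N})$ (Vershynin, 2018, Chapter 8). We apply this to the $N$ samples $(v_i(\theta))_{i\le n}$. By (1), the deviation is $O(N^{-0.4})$.

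Let $E_\theta$ be the event that $\max_tV_t>V^*$ or the protocol outputs $\theta$. Averaged over $\theta$, the comparisons and the coins, $\mathbb P_0(E_\theta)$ is at most $1/N+O(nN^{-0.4})=O(N^{-0.3})$.

*Step 5: change of measure.* The event $E_\theta$ is determined at time $t^*$. By Hölder's inequality and (5), its average probability under the attack is at most
$$(e^{96}N^{0.016})^{10/11}\cdot O(N^{-0.3})^{1/11}=O(N^{-0.14/11}).$$
This is at most $1/2$ for $N\ge N_0$. ∎

### B.3 Tools for One-Round Protocols

For $t\in\mathbb R^l$, define
$$\Phi_t(y)=\prod_{j\le l}\frac{1+\mathrm it_jy_j}{\sqrt{1+t_j^2}},$$
which has modulus $1$ on $\{\pm1\}^l$.

**Lemma B.4.** Consider two product distributions on $\{\pm1\}^l$ with mean vectors $p,p'$, and let $D=p-p'$. Suppose $\|t\|_2\le1$, $t_jD_j\ge0$ for all $j$, and $t\cdot D\le2$. Then the expectations of either $\mathrm{Re}\,\Phi_t$ or $\mathrm{Im}\,\Phi_t$ differ by at least $t\cdot D/6$.

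*Proof.* Both expectations of $\Phi_t$ have modulus at least $e^{-1/2}$. Their arguments differ by
$$\vartheta=\sum_j\big(\arctan(t_jp_j)-\arctan(t_jp'_j)\big)\in[\tfrac12t\cdot D,\ t\cdot D].$$
Their distance is therefore at least $2e^{-1/2}\sin(\vartheta/2)\ge\vartheta/2$. Either the real or the imaginary part accounts for a $1/\sqrt2$ fraction of this distance. ∎

Suppose that for each unordered pair $\{h,h'\}$ and each list $\mathbf u$ of $m$ comparisons we have chosen a test $\varphi:\{\pm1\}^m\to[-1,1]$. Let $\varphi_h$ be its mean given $\mathbf u$ under labels generated by $h$, and put $\Gamma=\varphi_h-\varphi_{h'}$. Given an estimate $\hat\varphi_i$ computed from labeler $i$'s message, define
$$Z_i(h,h')=\tfrac12\big[(\varphi_{h'}-\hat\varphi_i)^2-(\varphi_h-\hat\varphi_i)^2\big]=\Gamma\Big(\hat\varphi_i-\frac{\varphi_h+\varphi_{h'}}2\Big).$$
Split the labelers into an odd number $\Theta(\log(|\mathcal H|/\zeta))$ of equal groups. Let $Z(h,h')$ be the median of the group means. It is antisymmetric in $h,h'$. The estimator is $\hat h\in\arg\min_h\max_{h'}Z(h',h)$.

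**Lemma B.5.** Suppose the following hold for some $\varrho\le1$, $l\le m$, $K\ge1$ and $\tau\ge0$.

1. Always, $\Gamma^2\gtrsim\min\{1,\varrho\sum_{j\le l}(h(u_j)-h'(u_j))^2\}$.
2. We have $|\hat\varphi_i-\tilde\varphi_i|\le R_i$, where the triples $(\mathbf u_i,\tilde\varphi_i,R_i)$ are independent across labelers.
3. Given $\mathbf u_i$, we have $|\mathbb E\tilde\varphi_i-\varphi_{h^\star}|+\mathbb ER_i\le\tau$ and $\mathbb E(\tilde\varphi_i^2+R_i^2)\lesssim Kc^2$.

If $\tau^2+Ks^2$ is below a small absolute constant, then with probability at least $1-\zeta$,
$$\|\hat h-h^\star\|^2\lesssim\frac{\tau^2+Ks^2}{\varrho l}.$$

*Proof.* Let $\Gamma_h^2$ denote $\mathbb E\Gamma^2$ for the pair $\{h^\star,h\}$. The variables $Z_i(h^\star,h)$ dominate the independent variables
$$\Gamma\Big(\tilde\varphi_i-\frac{\varphi_{h^\star}+\varphi_h}2\Big)-|\Gamma|R_i.$$
These have mean at least $\Gamma_h^2/2-\tau\Gamma_h$ and variance $O(Kc^2\Gamma_h^2)$. Apply Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound. With probability at least $1-\zeta$, every $h$ satisfies
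$$Z(h^\star,h)\ge\Gamma_h^2/2-(\tau+C\sqrt Ks)\Gamma_h\ge\Gamma_h^2/4-\Xi,\qquad\Xi=(\tau+C\sqrt Ks)^2.$$
Antisymmetry gives $\max_hZ(h,h^\star)\le\Xi$. The choice of $\hat h$ then gives $Z(h^\star,\hat h)\le\Xi$, so $\Gamma_{\hat h}^2\le8\Xi$.

Finally, $\min\{1,x\}\ge1-e^{-x}$, and $e^{-x}\le1-x/5$ on $[0,4]$. Independence of the $u_j$ therefore gives
$$\Gamma_{\hat h}^2\gtrsim1-\exp\big(-\varrho l\|\hat h-h^\star\|^2/5\big).$$
Since $\Xi$ is small, the claim follows. ∎

## C. Additional Details on Section 3

**Proof of Lemma 2.2.** Realizability holds because the true reward differences are not clipped. Define
$$\mathcal D(\pi)=\tfrac12(\mathcal C^\pi-1)+\mathrm{KL}(\pi\|\pi_{\rm ref}).$$
This lies between $\frac12(\mathcal C^\pi-1)$ and $\frac32(\mathcal C^\pi-1)$. The first-order condition shows that $\hat\pi$ maximizes the concave function $\mathbb E_\pi r_{\hat\pi}-\beta\mathcal D(\pi)$ over all policies.

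Let $\Delta$ be $r^\star-r_{\hat\pi}$, centered under $\pi_{\rm ref}(\cdot|x)$, and let $E^2=\mathbb E_{\pi_{\rm ref}}\Delta^2$. Cauchy–Schwarz gives $|\mathbb E_\pi\Delta|\le E\sqrt{\mathcal C^\pi-1}$. Hence
$$\mathsf{SG}\le\beta\mathcal D(\pi^\star)-\beta\mathcal D(\hat\pi)+E\sqrt{\mathcal C^{\pi^\star}}+E\sqrt{\mathcal C^{\hat\pi}-1}\le\tfrac32\beta\mathcal C^{\pi^\star}+E\sqrt{\mathcal C^{\pi^\star}}+\frac{E^2}{2\beta}.$$
Clipping shrinks the error of a reward difference by a factor of at most $2V_{\max}/R_{\max}$. On the clipped range, $\tanh(\cdot/2)$ has slope at least $e^{-2R_{\max}}/2$. The mean squared error of the reward difference is $2E^2$, so $E\le3e^{2R_{\max}}(V_{\max}/R_{\max})\gamma$. Substituting $\beta$ finishes the proof. ∎

**Proof of Theorem 3.1.** Let $\gamma=C'_\eta(s+\sqrt{\alpha s}+\alpha/\sqrt m)$ for a large constant $C'_\eta$. We may assume $\gamma<1$, since the error never exceeds $2$.

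*The tests.* By Bernstein's inequality, with probability at least $1-\zeta/2$, all $h,h',h''\in\mathcal H$ satisfy
$$|\langle h-h',h''\rangle_{\hat\nu}-\langle h-h',h''\rangle|\le s_0(\|h-h'\|+s_0).$$
Taking $h''=h$ and $h''=h'$ gives $\big|\|h-h'\|_{\hat\nu}-\|h-h'\|\big|\le3s_0$. Thus each $f\in\mathcal F$ has $\|f\|\le1$ and $|\langle f,h^\star\rangle_{\hat\nu}-\mu_f|\le2s_0$.

*The correlations.* Suppose first that $m\ge4$. For the call with radius $r_j$, take
$$\delta_j=\min\Big\{\frac{\eta r_j}{120},\frac{\eta^2r_j^2}{576\alpha}\Big\},\qquad L_j=\log\frac{7|\mathcal F|2^{j+1}}\zeta,\qquad T_j=\Big\lceil\frac{64c^2L_j}{\delta_j^2}\Big\rceil.$$
The radii are geometric, so
$$\sum_jT_j=O_\eta\Big(c^2\log\frac{|\mathcal H|}\zeta\Big(\frac1{\gamma^2}+\frac{\alpha^2}{\gamma^4}\Big)\Big)\le\frac n4.$$
We also have $r_j\ge\gamma\ge72\alpha/(\eta^{3/2}\sqrt k)$. Each of the last three terms in Lemma B.2 is then at most $\eta r_j/6$, so the call reduces the error from $r_j$ to $r_{j-1}$. The initial error is at most $1\le r_J$. With failure probability at most $\zeta/2$, we end with $\max_f|\hat\mu_f-\mu_f|\le\gamma$.

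If $m\le3$, replace the calls to Screen by asking $\lfloor n/4\rfloor$ fresh labelers for $z=\mathtt{RR}(y_1)$. The conditional mean of $czf(u_1)$ is within $2\alpha$ of $\mu_f$, and its second moment is at most $c^2$. The clipped mean of Lemma B.1 has error $2\alpha+O(s)\le\gamma$.

*The output.* By the choice of $\hat h$, every $f$ satisfies $|\langle f,\hat h-h^\star\rangle_{\hat\nu}|\le2\gamma+4s_0$. For the test built from $(\hat h,h^\star)$, the left side is at least $\|\hat h-h^\star\|_{\hat\nu}-3s_0$. Hence $\|\hat h-h^\star\|\le2\gamma+10s_0$. ∎

**Proof of Theorem 3.2.** We use the hard family with $\varsigma=1$ and prove each term separately. Under (1), $s^2\asymp\log N/(n\epsilon^2)$. Below, $c_1$ is a small absolute constant.

*The term $s$.* Let corrupt labelers behave honestly, and take $\psi=\delta_\gamma$ with $\gamma=c_1\min\{1,s\}$. By (3) and Parseval's identity, $\mathbb E_vY_W^2\le4\epsilon^2\gamma^2$. Lemma B.3 applies with $\alpha'=0$.

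*The term $\sqrt{\alpha s}$.* We may assume $s\le\alpha$, since otherwise the first term dominates. Take $\gamma=c_1\sqrt{\alpha s}\le\alpha$ and
$$\psi=(1-\alpha)\delta_\gamma+\alpha\,\delta_{-\gamma(1-\alpha)/\alpha}.$$
This is a valid CTL corruption. It has $\psi_1=0$, and $|\psi_j|\le\psi_2\le\gamma^2/\alpha$ for $j\ge2$. Therefore
$$\mathbb E_vY_W^2\le4\epsilon^2\gamma^4/\alpha^2=4c_1^4\epsilon^2s^2.$$
Lemma B.3 again applies with $\alpha'=0$.

*The term $\alpha/\sqrt m$.* Take $\gamma=\alpha/(2\sqrt m)$. Given the comparisons, each honest label law has $\chi^2$-divergence at most $(1+\gamma^2)^m-1\le2m\gamma^2$ from the uniform law. The laws $P_1,P_2$ of two instances are thus within total variation $\sqrt{2m}\,\gamma\le\alpha$.

The measure $(1-\alpha)\max\{P_1,P_2\}$ has mass at most $1$. Completing it to a probability measure gives a common corruption of both instances. One of the two is misidentified with probability at least $1/2$. ∎

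**Proof of Theorem 3.3.** *Lower bound.* Let $k=\lceil C+\log(1+n\epsilon^2\alpha^2)\rceil$ and $\gamma=\alpha/(3k)$. Bernstein's polynomial inequality states that a polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-\frac12,\frac12]$ satisfies $|p'(x)|\le k/\sqrt{1/4-x^2}$. Hence $|p(\gamma)-p(-\gamma)|\le5k\gamma$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega=\omega^+-\omega^-$ on $[-\frac12,\frac12]$, of total variation norm at most $5k\gamma$, such that $\int p\,d\omega=p(\gamma)-p(-\gamma)$ for all $p$ of degree at most $k$. Its two parts have equal mass, which is at most $\alpha$.

Complete $(1-\alpha)(\delta_\gamma+\omega^-)$ and $(1-\alpha)(\delta_{-\gamma}+\omega^+)$ to probability measures $\psi^+$ and $\psi^-$ by adding mass at $0$. They are CTL corruptions of the instances $(\theta,+)$ and $(\theta,-)$. Their first $k$ moments agree, and their higher moments differ by at most $4\alpha2^{-k}$.

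By (1) and a Chernoff bound, the following event has probability at least $0.99$: for every labeler $i$, each pattern $v$ equals $v_i(\theta)$ for at most $2N2^{-m}$ values of $\theta$. Fix public data for which it holds.

In one round the messages are independent. The KL divergence between the two laws of a message is at most $e\,\mathbb E_0(Y^+_W-Y^-_W)^2$. Here $W$ is the admissible factor of that message, and $Y_W^\pm$ is (3) for $\psi^\pm$, evaluated at $v_i(\theta)$. By Parseval's identity, the KL divergence between transcripts, averaged over $\theta$, is $O(n\epsilon^2\alpha^24^{-k})\le0.01$.

By Pinsker's inequality, there is a $\theta$ for which the two experiments, including the public data, are within total variation $0.1$. One of the signs is misidentified with probability at least $1/3$.

*Upper bound.* We may assume that $s$ is small. Let
$$k=\min\{\sqrt m/2,\ \tfrac13\log(e+\alpha^2/s^2)\}.$$
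For each labeler, draw a public set $I\subseteq[m]$ that contains each index independently with probability $q=k/m\le1/2$. She sends $z=\mathtt{RR}(\prod_{j\in I}y_j)$.

For a pair of hypotheses, let $D_j=h(u_j)-h'(u_j)$ and
$$t=\min\Big\{\frac k{\sqrt m},\frac2{\|D\|_2}\Big\}\frac D{\|D\|_2},$$
with $t=0$ if $D=0$. Let $\varphi$ be the test given by Lemma B.4. It satisfies condition 1 of Lemma B.5 with $l=m$ and $\varrho=k^2/m$.

Expand $\varphi(y)=\sum_I\varphi_I\prod_{j\in I}y_j$, where $|\varphi_I|\le\prod_{j\in I}|t_j|$. Set $\hat\varphi_i=cz\,\varphi_I/\Pr(I)$. This is unbiased for $\varphi(y)$ for every label vector $y$, so its bias under CTL is at most $2\alpha$. Its second moment is at most
$$c^2\prod_{j\le m}\Big(\frac1{1-q}+\frac{t_j^2}q\Big)\le c^2\exp\Big(2qm+\frac{\|t\|_2^2}q\Big)\le c^2e^{3k}.$$
Lemma B.5 applies with $R_i=0$, $\tau=2\alpha$ and $Ks^2=e^{3k}s^2\le es^2+\alpha^2$. The error is $O((s+\alpha)/k)$, which is the stated bound. ∎

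## D. Additional Details on Section 4

**Proof of Theorem 4.1.** *Upper bound.* We may assume that $s$ is small. Let
$$k=\min\big\{m,\ \max\{1,\lfloor\log_{32}(c^2\alpha^2/s^2)\rfloor\}\big\}.$$
Let $\mathcal T$ be the set of points of $(2\sqrt k)^{-1}\mathbb Z^k$ in the unit ball. The corresponding integer vectors have $\ell_1$-norm at most $2k$, so $|\mathcal T|\le2^k\binom{3k}k\le16^k$.

The list of questions consists of $\mathrm{Re}\,\Phi_t$ and $\mathrm{Im}\,\Phi_t$ for $t\in\mathcal T$, applied to the first $k$ labels. Its length is $K\le32^k$. Each labeler is asked a uniformly random question $\varphi_i$ and sends $z_i=\mathtt{RR}(\varphi_i(y))$.

For a pair of hypotheses, let $D=(h(u_j)-h'(u_j))_{j\le k}$. If $D=0$, take $t=0$. Otherwise, round $D/\|D\|_2$ toward zero to a point $t\in\mathcal T$, so that $t\cdot D\ge\|D\|_2/2$. If $t\cdot D>2$, move coordinates toward zero one grid step at a time. Each step lowers $t\cdot D$ by at most $1$, so we can stop with $t\cdot D\in(1,2]$. Lemma B.4 now gives a question $\varphi$ that satisfies condition 1 of Lemma B.5 with $l=k$ and $\varrho=1$.

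Set $\hat\varphi_i=Kcz_i\mathbf 1\{\varphi_i=\varphi\}$, and let $\tilde\varphi_i$ be the same quantity for the uncorrupted message. They differ by at most
$$R_i=2Kc\,\mathbf 1\{\varphi_i=\varphi\}\,\mathbf 1\{i\text{ is corrupt}\},$$
whose mean is $2c\alpha$. Both second moments are $O(Kc^2)$. Lemma B.5 applies with $\tau=2c\alpha$ and $Ks^2\le32s^2+c^2\alpha^2$. The error is $O((s+c\alpha)/\sqrt k)=O(\mathcal E_{\rm LTC})$.

*Lower bound.* The term $s$ was proved in Theorem 3.2 without any corruption. For the other term, apply Lemma B.3 with $\psi=\delta_\gamma$ and $\alpha'=\alpha$. We have $c\asymp1/\epsilon$ and $\alpha/\epsilon\le1$. There are two choices of $\gamma$.

First take $\gamma=\alpha/(6\epsilon\sqrt m)$. Cauchy–Schwarz in (3) gives
$$|Y_W(v)|\le2\epsilon\sqrt{(1+\gamma^2)^m-1}\le2\epsilon\gamma\sqrt{2m}\le\alpha/2.$$
The left side of (4) is then zero.

Next take
$$q=2+\log\Big(1+\frac{n\alpha^2}{c_0\log N}\Big),\qquad\gamma=\frac\alpha{4e\epsilon\sqrt q}.$$
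Bonami's hypercontractive inequality states that $\|Y\|_q^2\le\sum_I(q-1)^{|I|}\widehat Y(I)^2$ for $q\ge2$ (O'Donnell, 2014). Since $q\gamma^2\le1$, it gives $\|Y_W\|_q\le2\epsilon\gamma\sqrt q=\alpha/(2e)$. Therefore
$$\mathbb E_v(|Y_W|-\alpha/2)_+^2\le(2/\alpha)^{q-2}\,\mathbb E_v|Y_W|^q\le\alpha^2e^{-q}\le\frac{c_0\log N}n.$$
So (4) holds for both choices of $\gamma$. Since $n\alpha^2/\log N\asymp c^2\alpha^2/s^2$, the larger choice is of the order of the second term of $\mathcal E_{\rm LTC}$. ∎

**Proof of Corollary 4.2.** Here $\log|\mathcal H|=\Theta(\gamma^{-2})$, and the floors $\alpha/\sqrt m$ and $c\alpha/\sqrt m$ are small multiples of $\gamma$. The upper bounds follow by solving for $n$ in Theorems 3.1, 3.3 and 4.1. For $n\le2^m$, condition (1) holds, and the lower bounds follow in the same way from Theorems 3.2, 3.3 and 4.1. Any larger $n$ is already $\exp(\Omega(\gamma^{-2}))$. ∎
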